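# Aggregation Capacity of Relay-Assisted Federated Learning with Many Clients Under Packet Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route-and-Aggregate (R&A) decentralized federated learning (D-FL) sends local models along fixed routes. Relays could also use packets that they overhear, and could add models inside the network. This paper studies how far these two gains can be combined. We consider $N$ clients that do not hear one another and broadcast $K$-bit packets over independent erasure links to $m$ relays. The exact sum of their models must reach a destination over a rate-limited, error-free backhaul.

For every fixed backhaul graph without feedback to the clients, we find the limiting capacity over all codes when each of finitely many channel types is held by at least $N_0\to\infty$ clients and $K=o(N_0)$. It is given by a linear program in which every packet is addressed to one relay, so overhearing gains nothing. The condition on $K$ cannot be relaxed. For identical links, a shared backhaul with arbitrary feedback, and $\log_2m\le K=O(\log m)$, we find the capacity within a constant factor for every $N$. It can lie a factor $\Theta(N)$ below the cut-set bound, and forwarding each model separately is then order-optimal. For identical links and relays that talk only to the destination, we also prove converses for packets of any length.

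**Keywords:** Decentralized federated learning, packet erasure, routing, in-network aggregation, computation capacity.

## I. Introduction

In each round of D-FL, a weighted sum of local models has to cross a network that loses packets. Li et al. [1] proposed R&A D-FL for this task. Models travel on fixed routes, possibly through relays that do no training, and are combined on arrival. They showed that routes of minimum packet error rate (PER) minimize their convergence upper bound. This leaves open how well the best protocol can do. In particular, are fixed routes the right design, and can it be right to postpone aggregation?

Known results suggest that both answers are no. For a single model, relays that use every overheard packet attain the cut-set bound if the destination knows the erasure positions [2], [3]. This can be far better than any fixed route. For a sum over error-free acyclic networks, in-network addition attains the cut-set bound, so adding $N$ models is as fast as delivering the slowest one [4], [5]. The same holds in linear deterministic networks with broadcast [6]. One would expect a good protocol to collect both gains.

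There is, however, an obstacle. A relay that adds overheard packets must know which of them it is responsible for. Otherwise some packets are counted twice and others are missed. Every client has its own erasure pattern, so this coordination cannot be merged across clients as the models can. We prove that nonlinear coding and interaction do not remove this cost.

Throughout, the sum is exact, the clients do not hear one another, and the backhaul is error-free. Our results are the following.

- **Exact capacity.** Take any fixed backhaul graph with no feedback to the clients, and finitely many channel types, each held by at least $N_0$ clients. As $N_0\to\infty$ with packet length $K=o(N_0)$, the capacity over all codes converges to the rate of fixed routes with in-network addition (Theorem 1). Each client fills its links in order of increasing PER.
- **Finite networks.** For identical links, a shared backhaul and $\log_2m\le K=O(\log m)$, we find the capacity within a constant factor (Theorem 2). Acknowledgments and retransmissions are allowed, and all backhaul bits are counted. On some of these networks no protocol beats separate forwarding by more than a constant factor, although the cut-set bound promises a factor $\Theta(N)$. The converse also limits the convergence speed of every learning algorithm in this setting.
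- **Long packets.** Suppose that the links are identical and the relays talk only to the destination, which is told all erasures. The gain from overhearing then vanishes as $N\to\infty$, for all codes and uniformly in $K$. For linear codes we find the capacity within a constant factor (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V evaluates them, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* Information is measured in nats, and $D(\cdot\|\cdot)$ is relative entropy. A set used as a subscript collects the corresponding variables, and the subscript $-i$ omits index $i$. We write $x_+=\max\{x,0\}$ and ignore the rounding of block lengths.

## II. Related Works

The analysis of [1] was extended to joint routing and pruning in [7]. Limits over error-free links of bounded bandwidth have been studied for stochastic optimization [8] and for all-reduce [9]. Converses tighter than the cut-set bound are known for computation at two receivers [10] and over mismatched multiple-access channels [11]. We know of no earlier converse that improves on the cut-set bound by an unbounded factor for sums over packet-erasure networks.

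The closest model is coded gradient aggregation [12]–[14]. There, each client loses a bounded number of whole links, and the erasure pattern is shared at no charge. Double counting is a familiar problem in multipath sensor aggregation [15], and node failures are known to make summation expensive [16]. The idea that control information has an unavoidable rate is due to Gallager [17].

Our main converse builds on bounds for the relay channel [18], [19], which compare a relay with a statistically identical receiver. The simulated-relay reference measure comes from Liu and Özgür [19], and the sequential coupling from Marton [20]. For packet erasures, the constant in [19, Lemma 8] grows exponentially in $K$. We obtain linear growth by using a slightly stronger receiver, and we allow interacting relays and feedback. We also use the degraded broadcast converse [21], algebraic network coding [22], concave envelopes [23], conditioning on extra samples [24], comparison with an erasure channel [25], and monotonicity of supermodular maximizers [26].

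## III. System Model and Assumptions

There are $N$ clients, $m\ge2$ relays, and one further client, called the destination, that must learn the aggregate.

### A. Channel Model

A packet is a vector in $\mathbb F^\kappa$, where $\mathbb F$ is a finite field. It carries $K=\kappa\log_2|\mathbb F|$ bits. In each of $n$ slots, each of the $N$ clients broadcasts one packet on its own orthogonal channel. Only relays hear these packets.

Relay $j$ receives the $t$-th packet of client $i$ if $a_{ijt}=1$, and observes an erasure otherwise. The indicators $a_{ijt}$ are independent of each other and of the models, with $\Pr(a_{ijt}=1)=p_{ij}$. The *type* of client $i$ is $(p_{i1},\dots,p_{im})$. The links are *identical* if all $p_{ij}$ equal some $p>0$. We write $\nu=nK\ln2$ for the number of nats in $n$ packets.

### B. Backhaul Model

Relays send error-free bits during or after the $n$ slots. Each bit is an arbitrary function of what its sender has observed so far. We consider three backhauls.

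1. **Backbone.** The relays and the destination form a directed graph, possibly with cycles. Link $\ell$ carries at most $c_\ell nK$ bits on a prearranged schedule. The $N$ clients receive nothing. We put $r=\sum_\ell c_\ell$.
2. **Shared.** At most $rnK$ bits are sent in total, and every node hears them. The next speaker and the clients' later packets may depend on the earlier bits.
3. **One-way.** Each relay sends one message of fixed length, heard only by the destination. The lengths total at most $rnK$ bits. As in [2], the destination is told all $a_{ijt}$ for free.

In the first two models the destination may also send, and is treated as a relay that hears no client. Headers and acknowledgments count toward the budget. The transcript $\tau$ lists all backhaul bits, so $H(\tau)\le r\nu$.

A one-way protocol is *linear* if the packets are $\mathbb F$-linear in the models and each relay sends linear combinations of its received symbols. The coefficients may depend arbitrarily on the relay's own erasures.

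### C. Aggregation Model

Let $w_i$ be the weighted and quantized model of client $i$. It occupies $Rn$ packets. The destination must recover $S=\sum_iw_i$.

**Assumption 1.** The models are independent and uniform on $\mathbb F^{\kappa Rn}$.

A rate $R$ is achievable if the error probability can be made to vanish as $n\to\infty$. The suprema of achievable rates for the three backhauls are $C_{\rm bb}$, $C_{\rm sh}$ and $C_{\rm ow}$. For linear one-way protocols the supremum is $C_{\rm lin}$. Random seeds can be fixed without increasing the average error, so the converses consider deterministic protocols.

Given all erasures and $w_{-i}$, the transcript is determined by those packets of client $i$ that reach some relay. Hence

$$I(w_i;\tau,a\mid w_{-i})\le\nu\min\Big\{r,\ 1-\prod_j(1-p_{ij})\Big\}.\tag{1}$$

By Fano's inequality, the minimum in (1) bounds every achievable rate. For the shared backhaul, this is the cut-set bound.

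## IV. Capacity Analysis Under Packet Erasures

### A. Reduction to a Single Receiver

Suppose that the transcript says little about which packets of a client each relay received. We show that the relays then convey little more about that client than a single receiver would learn. The analytic step is the following inequality.

**Lemma 1.** *Let $0<p<\theta<1$ and $\Lambda\ge1$. Let $\pi$ be the product Bernoulli$(p)$ law on $\{0,1\}^d$, and let $B$ have the product Bernoulli$(\theta)$ law. Define*

$$\omega(1|1)=\frac p\theta,\quad\omega(0|1)=1-\frac p\theta,\quad\omega(0|0)=1,\quad\omega(1|0)=\frac{pe^{-\Lambda}}{1-\theta}.$$

*Then every probability law $\mu=f\pi$ satisfies*

$$-\mathbb E\ln\sum_af(a)\prod_{t=1}^d\omega(a_t|B_t)\le\frac{2\Lambda}{\ln(\theta/p)}D(\mu\|\pi).\tag{2}$$

*Proof:* Given in Appendix A.

Consider a backbone or a shared backhaul. Let $\mathcal B$ be a set of $s$ clients of the same type $(p_1,\dots,p_m)$. Let $\mathcal O$ consist of the destination and some relays; for the shared backhaul it contains all relays. Let $\sigma$ list the bits sent by nodes of $\mathcal O$ and the $v$ bits that they receive from other relays.

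**Lemma 2.** *Let $p>0$ satisfy $p\ge p_j$ for all $j\in\mathcal O$. Fix $\lambda>1$ and $\delta\in(0,1]$, and put $\theta=\min\{1,\lambda p\}$ and $\Lambda=\ln(m2^K/\delta)$. Let $B$ select each of the $sn$ packets of $\mathcal B$ independently with probability $\theta$, independently of the protocol. Let $Y$ list the selected packets. For any distribution of the models,*

$$I(w_{\mathcal B};\sigma,Y\mid w_{\mathcal B^c},B)\le H(Y\mid w_{\mathcal B^c},B)+v\ln2+\delta psn+\frac{2\Lambda}{\ln\lambda}I(a_{\mathcal B};\tau\mid w).\tag{3}$$

*Proof:* Given in Appendix B.

Different clients have independent erasures. For disjoint sets $\mathcal B_1,\mathcal B_2,\dots$ we therefore have

$$\sum_kI(a_{\mathcal B_k};\tau\mid w)\le H(\tau)\le r\nu.\tag{4}$$

With many clients, the last term of (3) is thus small for most sets.

### B. Exact Capacity with Many Clients

For a type $\mathbf p$, let $R^*(\mathbf p)$ be the value of the linear program

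$$\max\sum_jx_j\quad\text{subject to}\quad\sum_j\frac{x_j}{p_j}\le1.\tag{5}$$

The maximum is over feasible backbone flows to the destination in which relay $j$ injects $x_j\ge0$, with $x_j=0$ if $p_j=0$. Here a client addresses a fraction $x_j/p_j$ of its slots to relay $j$, and the other relays ignore those packets.

**Theorem 1.** *Fix a backbone and a finite set $\mathcal P$ of types. Suppose that every client has a type in $\mathcal P$ and that each type is held by at least $N_0$ clients. Then $C_{\rm bb}\ge\min_{\mathbf p\in\mathcal P}R^*(\mathbf p)$. If $N_0\to\infty$ with $K=o(N_0)$, then*

$$C_{\rm bb}\longrightarrow\min_{\mathbf p\in\mathcal P}R^*(\mathbf p).\tag{6}$$

*Proof:* Given in Appendix C.

Suppose that every relay has a path of capacity at least one to the destination. The limit is then $\min_i\max_jp_{ij}$, however large the fixed capacities are. On the access hop, the minimum-PER rule of [1] is therefore asymptotically optimal among all codes. A lone client with a large enough backbone would instead achieve $1-\prod_j(1-p_{ij})$.

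The condition $K=o(N_0)$ cannot be relaxed. Take two relays and $p_{ij}=1/2$. Give each relay a unit-capacity link to the other relay and to the destination, so that $R^*=1/2$. In a fraction $\beta=\min\{1,K/N\}$ of the slots, the clients use a linear code of rate just below $3/4$, and the relays exchange their erasure indicators. Each client's decoding map then splits into one linear term per relay, and each relay adds its terms over the clients. Using one relay in the other slots gives $C_{\rm bb}\ge1/2+\beta/4$.

### C. Finite Networks with Feedback

For finite $N$, some overhearing can be bought with backhaul traffic proportional to $N$.

**Proposition 1.** *Let the links be identical. Then $C_{\rm sh}$ and $C_{\rm lin}$ are at least $\min\{p,r\}$. Both are also at least $R$ whenever $p\le R\le\min\{1/2,mp/8\}$ and*

$$r>4R\Big(1+\frac{2N\ln(8R/p)}{\ln m}\Big)\Big(1+\frac{\log_2(em)}K\Big).\tag{7}$$

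*For $C_{\rm lin}$, the last factor may be omitted.*

*Proof:* Given in Appendix D.

Define

$$y=e+\frac{r\ln m}{Np},\qquad C_0=\min\Big\{1,\ mp,\ r,\ \frac{py}{\ln y}\Big\}.\tag{8}$$

**Theorem 2.** *Let the links be identical. For all $\lambda>1$ and $\delta\in(0,1]$,*

$$C_{\rm sh}\le(\lambda+2\delta)p+\frac{2r\ln(m2^K/\delta)}{N\ln\lambda}.\tag{9}$$

*In particular, $C_{\rm sh}\to\min\{p,r\}$ if $N\to\infty$ with $m,p,r$ fixed and $K=o(N)$. If $\log_2m\le K\le\alpha\log_2m$, then for all $N,m,p,r$,*

$$C_0/71\le C_{\rm sh}\le(6+4\alpha)C_0.\tag{10}$$

*Proof:* By (4), some client $i$ has $I(a_{\{i\}};\tau\mid w)\le r\nu/N$. Apply Lemma 2 with $\mathcal B=\{i\}$, $\sigma=\tau$ and $v=0$. Since $H(Y\mid B)\le\lambda p\nu$ and $n\le2\nu$,

$$I(w_i;\tau\mid w_{-i})\le\Big[(\lambda+2\delta)p+\frac{2\Lambda r}{N\ln\lambda}\Big]\nu.\tag{11}$$

The left side is at least $R\nu-o(n)$ by Fano's inequality. This proves (9). The limit follows from Proposition 1 by letting $N\to\infty$ and then $\lambda\downarrow1$ and $\delta\downarrow0$.

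For the upper bound in (10), take $\lambda=\sqrt y$ and $\delta=1$. Both $\sqrt y$ and $2$ are at most $y/\ln y$. Also $\Lambda\le(1+\alpha)\ln m$ and $r\ln m/N\le py$. The bracket in (11) is therefore at most $(6+4\alpha)py/\ln y$. The other terms of $C_0$ come from (1).

For the lower bound, let $R=C_0/71$. The case $R\le p$ follows from the first claim of Proposition 1. Otherwise $y>71$, so $y\le2r\ln m/(Np)$. Since $8R/p\le y$,

$$R\ln(8R/p)\le\frac{py}{71}\le\frac{2r\ln m}{71N}.$$

The last factor of (7) is at most $3.5$. The right side of (7) is thus at most $(14+56)r/71<r$. ∎

**Corollary 1.** *Let $N\ge2$, $m=N^2$, $p_{ij}=1/m$, $r=1$ and $2\log_2N\le K\le4\log_2N$, with a shared backhaul. The cut-set bound is at least $1-1/e$, but $C_{\rm sh}\le56/N$. Delivering the $N$ models separately achieves every rate below $1/(142N)$.*

*Proof:* Here $y=e+2N\ln N$, so $C_0\le4/N$, and (10) applies with $\alpha=2$. For one client and the same relays, $y=e+m\ln m\le m^2$, so $C_0\ge1/2$. Serve the clients in turn. ∎

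Serving clients in turn always retains $1/N$ of the smallest single-client capacity. The loss in Corollary 1 thus has the largest possible order.

The converse also applies to algorithms that never form an exact sum.

**Corollary 2.** *Assume the setting of (10). Let client $i$ have the loss $\frac12\|x-z_i\|^2$, where the $z_i$ are independent and uniform on $[0,1]^M$. Let $x^*$ minimize the average loss. For any algorithm that uses $n$ slots and $rnK$ backhaul bits, in any number of rounds, the destination's output $\hat x$ satisfies*

$$\mathbb E\|\hat x-x^*\|^2\ge\frac M{2\pi eN^2}\,2^{-2(6+4\alpha)C_0nK/M}.$$

*Proof:* The bounds (1) and (11) hold for any independent inputs. Hence $I(z_i;\tau\mid z_{-i})\le(6+4\alpha)C_0\nu$ for some $i$. The estimate $N\hat x-\sum_{k\ne i}z_k$ of $z_i$ has error $N(\hat x-x^*)$, and $z_i$ has differential entropy zero. The Gaussian maximum-entropy bound gives

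$$I(z_i;\tau\mid z_{-i})\ge-\frac M2\ln\frac{2\pi eN^2\,\mathbb E\|\hat x-x^*\|^2}M.$$

Rearranging proves the claim. ∎

### D. Packets of Arbitrary Length

When $K$ is much larger than $N$, erasure patterns are cheap to send. The next theorem shows that giving them to the destination alone does not restore the cut-set bound.

**Theorem 3.** *Let the links be identical and the backhaul one-way. For every $K$ and every $\lambda>1$,*

$$C_{\rm ow}\le\lambda p+3r\Big(\frac{m^2}{(\lambda-1)N}\Big)^{1/3},\tag{12}$$

$$C_{\rm lin}\le\lambda p+\frac{2r\ln(em)}{N\ln\lambda}.\tag{13}$$

*Consequently, $C_{\rm ow}\to\min\{p,r\}$ as $N\to\infty$ with $m,p,r$ fixed, uniformly in $K$. Moreover, $C_0/71\le C_{\rm lin}\le11C_0$ for all parameters.*

*Proof:* Appendices E and F prove (12) and (13). The consequences follow as in Theorem 2, using $\ln(em)\le2.5\ln m$. ∎

For example, take $m=\lceil N^{1/5}\rceil$, $p=1/m$ and $r=1$. A single model can be delivered at rate $1-1/e$ by [2]. By (12) with $\lambda=2$, every code for the sum has rate $O(N^{-1/5})$.

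## V. Numerical Results

The values in this section are evaluations of the formulas above. No training experiments were run.

First take three relays and the single type $(0.6,0.4,0.3)$. Let their links to the destination have capacities $(0.3,0.5,0.5)$. The cut-set bound is $0.832$. Program (5) gives half the slots to each of the first two relays, so the limiting capacity is $0.5$. Separate forwarding achieves at most $1.3/N$.

Next take $m=10$, $p=0.1$ and $r=1$. The cut-set bound is $0.651$, and one fixed relay achieves $0.1$. Table I lists upper bounds on the capacity.

**Table I. Upper bounds for $m=10$, $p=0.1$, $r=1$**

| Protocols | $N$ | Parameters | Bound |
|---|---|---|---|
| Shared, all codes, $K=256$ | $10^4$ | $\lambda=1.6$, $\delta=0.01$ | 0.241 |
| Shared, all codes, $K=256$ | $10^6$ | $\lambda=1.06$, $\delta=0.01$ | 0.115 |
| One-way, linear, any $K$ | $10^2$ | $\lambda=1.8$ | 0.293 |
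| One-way, linear, any $K$ | $10^4$ | $\lambda=1.08$ | 0.117 |

These bounds concern large populations. With ten clients, the number tested in [1], they do not improve on (1) for this network.

## VI. Conclusion

For a fixed backbone without client feedback, fixed routes with in-network addition attain the limiting capacity when each channel type has many more clients than a packet has bits. On some networks with a shared backhaul and short packets, even in-network addition gains only a constant factor. There, routing first and aggregating afterward is order-optimal among all protocols.

Two questions remain open. We do not know whether a bound of the form (13) holds for nonlinear one-way codes with long packets; for those we proved only (12). We also did not treat clients that overhear one another.

## Appendix

### A. Proof of Lemma 1

Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,1]$. Define recursively

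$$u_t=\mu(a_t=1\mid a_{<t}=A_{<t}),\qquad A_t=\mathbf 1\{\xi_t\le u_t\},\qquad B_t=\mathbf 1\{\xi_t\le\theta\}.$$

Then $A\sim\mu$, and $B$ has the required law. Let $\gamma$ be their joint law. By Jensen's inequality under $\gamma(\cdot\mid B)$, the left side of (2) is at most

$$\mathbb E\ln\frac{\gamma(A\mid B)}{f(A)\prod_t\omega(A_t|B_t)}=\sum_t\mathbb E\,\phi(u_t),\qquad\phi(u)=\sum_{a,b}\gamma_u(a,b)\ln\frac{\gamma_u(a,b)}{\rho(a,b)}-\mathrm{kl}(u\|p).$$

Here $\gamma_u$ is the conditional law of $(A_t,B_t)$ when $u_t=u$, $\mathrm{kl}$ is binary relative entropy, and $\rho(a,b)=\Pr(B_t=b)\,\omega(a|b)$. In the order $(1,1),(0,1),(0,0),(1,0)$, we have $\rho=(p,\theta-p,1-\theta,pe^{-\Lambda})$.

If $u\le\theta$, then $\gamma_u=(u,\theta-u,1-\theta,0)$. The inequalities $x-z\le x\ln(x/z)\le x-z+(x-z)^2/z$ give

$$\phi(u)=(\theta-u)\ln\frac{\theta-u}{\theta-p}-(1-u)\ln\frac{1-u}{1-p}\le\frac{(u-p)^2}{\theta-p}.\tag{14}$$

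If $u>\theta$, then $\gamma_u=(\theta,0,1-u,u-\theta)$, and

$$\phi(u)=\theta\ln\frac\theta u+(u-\theta)\ln\frac{u-\theta}u+(u-\theta)\Lambda+(1-u)\ln\frac{1-p}{1-\theta}\le\Lambda(u-p).\tag{15}$$

Indeed, the first two terms are nonpositive and the last is at most $\theta-p$.

Put $\lambda=\theta/p$ and $h(x)=x\ln x-x+1$. Then $\mathrm{kl}(u\|p)\ge p\,h(u/p)$. The ratio

$$\frac{h(x)}{(x-1)^2}=\int_0^1\frac{1-z}{1+z(x-1)}\,dz$$

decreases in $x$, while $h(x)/(x-1)$ increases for $x>1$ by convexity. Apply the first fact to (14) and the second to (15). In both cases,

$$\phi(u)\le\Lambda\frac{\lambda-1}{h(\lambda)}\mathrm{kl}(u\|p)\le\frac{2\Lambda}{\ln\lambda}\mathrm{kl}(u\|p).$$

The last step is the inequality $(\lambda+1)\ln\lambda\ge2(\lambda-1)$. Finally, $\sum_t\mathbb E\,\mathrm{kl}(u_t\|p)=D(\mu\|\pi)$ by the chain rule. ∎

### B. Proof of Lemma 2

Condition on $w_{\mathcal B^c}$. In both backhaul models, every packet is a function of its client's model and of $\sigma$. Let $X=X(w_{\mathcal B},\sigma)$ list the packets of $\mathcal B$. Let $X|_a$ be this list with erasures at the zeros of $a$.

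For $j\in\mathcal O$, suppose that node $j$ is fed the earlier bits of $\sigma$ and an observation sequence $z$ from $\mathcal B$. Let $F_j(\sigma,z)$ be the probability, over its erasures from the other clients, that it sends the bits attributed to it in $\sigma$.

Fixed observation sequences, fixed erasures from the other clients, and fixed values of the $v$ incoming bits generate exactly one $\sigma$. Thus

$$\sum_\sigma\prod_{j\in\mathcal O}F_j(\sigma,z_j)=2^v\quad\text{for all }(z_j)_{j\in\mathcal O}.\tag{16}$$

By induction along the schedule, a run produces $\sigma$ exactly when each node of $\mathcal O$, and the remaining relays taken together, respond as $\sigma$ specifies. These conditions involve disjoint sets of erasure indicators. Let $a_j$ denote the indicators from $\mathcal B$ to node $j$, with law $\pi_j$. Then

$$\Pr(\sigma,(a_j)_{j\in\mathcal O}\mid w)=F_0(\sigma,w)\prod_{j\in\mathcal O}\pi_j(a_j)F_j(\sigma,X|_{a_j}),\qquad F_0\le1.\tag{17}$$

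Put $\bar F_j=\sum_a\pi_j(a)F_j(\sigma,X|_a)$. By (17), $f_j(a)=F_j(\sigma,X|_a)/\bar F_j$ is the density of $a_j$ given $(w,\sigma)$ with respect to $\pi_j$.

We now simulate an observation $Z_j$ from $(Y,B)$, independently over positions. A selected packet is kept with probability $p_j/\theta$ and erased otherwise. At an unselected position, the erasure has weight $1$ and each of the $2^K$ packets has weight $p_je^{-\Lambda}/(1-\theta)$. These weights are divided by their sum $\zeta_j$. Let $Q_j(\sigma\mid Y,B)$ be the mean of $F_j(\sigma,Z_j)$ under this simulation.

By (16), $2^{-v}\prod_jQ_j$ is a probability law on $\sigma$. Multiply it by the true law of $Y$ given $(w_{\mathcal B^c},B)$, and use the product as a reference law for $(\sigma,Y)$. The list $Y$ is a function of $(w,\sigma,B)$, and $B$ is independent of $(w,\sigma)$. The variational upper bound on mutual information therefore gives

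$$I(w_{\mathcal B};\sigma,Y\mid w_{\mathcal B^c},B)\le H(Y\mid w_{\mathcal B^c},B)+v\ln2+\sum_{j\in\mathcal O}\mathbb E\ln\frac{\bar F_j}{Q_j}.\tag{18}$$

If $\theta=1$ or $p_j=0$, then $Q_j=\bar F_j$. Otherwise, keep only those outcomes of $Z_j$ whose unerased packets agree with $X$. This yields

$$\frac{Q_j}{\bar F_j}\ge\zeta_j^{-(sn-|B|)}\sum_af_j(a)\prod_t\omega(a_t|B_t),$$

with the weights of Lemma 1 for $p_j$ and $\theta$. We have $(1-\theta)\ln\zeta_j\le p_j2^Ke^{-\Lambda}\le\delta p/m$ and $\theta/p_j\ge\lambda$. Applying Lemma 1 for each $(w,\sigma)$ gives

$$\mathbb E\ln\frac{\bar F_j}{Q_j}\le\frac{\delta psn}m+\frac{2\Lambda}{\ln\lambda}I(a_j;\sigma\mid w).$$

The $a_j$ are independent and $\sigma$ is part of $\tau$, so $\sum_jI(a_j;\sigma\mid w)\le I(a_{\mathcal B};\tau\mid w)$. Substitution in (18) proves (3). ∎

### C. Proof of Theorem 1

*1) Achievability.* Fix a rational $R'$ with $0<R'<\min_{\mathbf p}R^*(\mathbf p)$. For each type, choose a rational flow of value $R'$ that is feasible in (5). Decompose these flows into simple paths of a common value $u$.

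Run the backbone in $T+m$ stages, using symbols of about $unK/(T+m)$ bits from an extension field of $\mathbb F$. In each stage, link $\ell$ carries $\lfloor c_\ell/u\rfloor$ symbols. For each type, each of its paths and each of the first $T$ stages, give the first relay of the path one input symbol. Every node sends linear combinations of its inputs and earlier receptions. The destination forms $TR'/u$ linear combinations of what it receives.

This defines a square transfer matrix $G_{\mathbf p}$ for each type. Its determinant is a nonzero polynomial in the coding coefficients, since routing along that type's paths makes $G_{\mathbf p}$ the identity. For large $n$ the field is large, so one choice of coefficients makes every $G_{\mathbf p}$ invertible.

A client of type $\mathbf p$ computes $G_{\mathbf p}^{-1}w_i$. It sends relay $j$ the entries that are inputs at $j$, using an erasure code in $nx_j/p_j$ slots. The code rate is below $p_j$, so the relay decodes with vanishing error. It then adds the entries over all clients of that type. The destination obtains

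$$\sum_{\mathbf p}G_{\mathbf p}\sum_{i\text{ of type }\mathbf p}G_{\mathbf p}^{-1}w_i=S.$$

The rate $R'T/(T+m)$ approaches $R'$ as $T$ grows.

*2) A sufficient condition for $R\le R^*(\mathbf p)$.* Fix a type. Let $q_1<\dots<q_h$ be its distinct positive entries, with $q_0=0$ and $1/q_{h+1}=0$. Let $\Gamma_k$ be the minimum cut from $\{j:p_j>q_k\}$ to the destination, so $\Gamma_h=0$. We claim that $R\le R^*(\mathbf p)$ if

$$R\le\Gamma_0\quad\text{and}\quad\sum_{k=1}^h(R-\Gamma_k)_+\Big(\frac1{q_k}-\frac1{q_{k+1}}\Big)\le1.\tag{19}$$

Admit relays as sources in order of decreasing $p_j$. After each admission, augment the flow until it is maximum or has value $R$. Augmenting paths never reduce an injected amount. The relays with $p_j\le q_k$ therefore inject $(R-\Gamma_k)_+$ in total. By summation by parts, the sum in (19) equals $\sum_jx_j/p_j$, which proves the claim.

Every achievable $R$ satisfies $R\le\Gamma_0$ by the usual cut-set bound. It remains to prove the second condition in the limit.

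*3) The sum of a group of clients.* Fix $s\ge2$ and $\lambda>1$. Put $\delta=s^{-2}$, $\theta_k=\min\{1,\lambda q_k\}$ and $1/\theta_{h+1}=0$. By (4), some set $\mathcal B$ of $s$ clients of this type has $I(a_{\mathcal B};\tau\mid w)\le r\nu/\lfloor N_0/s\rfloor$. Write $S_{\mathcal B}=\sum_{i\in\mathcal B}w_i$.

Give each packet of $\mathcal B$ an independent uniform label in $[0,1]$. Let $Y_i(\theta)$ consist of all labels of client $i$ and its packets with label at most $\theta$. Abbreviate $Y_{i,k}=Y_i(\theta_k)$.

Apply Lemma 2 with $p=q_k$, taking $\mathcal O$ to be the destination side of a cut of value $\Gamma_k$. Without feedback, the selected packets are a function of $(w_{\mathcal B},B)$. Their entropy thus cancels from both sides of (3), leaving

$$I(w_{\mathcal B};\sigma\mid Y_{\mathcal B,k},w_{\mathcal B^c})\le(\Gamma_k+\varepsilon)\nu,\qquad\varepsilon=\frac2s+\frac{2r\ln(ms^22^K)}{\lfloor N_0/s\rfloor\ln\lambda}.$$

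The pair $(\sigma,w_{\mathcal B^c})$ determines $S_{\mathcal B}$ with vanishing error. Also, $w_{\mathcal B^c}$ is independent of $(S_{\mathcal B},Y_{\mathcal B,k})$. Hence

$$H(S_{\mathcal B}\mid Y_{\mathcal B,k})\le(\Gamma_k+\varepsilon)\nu+o(n).\tag{20}$$

*4) Layers within one client.* For $i\in\mathcal B$, put $U_k=(S_{\mathcal B},Y_{\mathcal B\setminus i,k})$, and let $U_0$ be constant. Then $U_{k-1}$ is a function of $U_k$. Moreover,

$$H(w_i\mid U_k)\le H(S_{\mathcal B\setminus i}\mid Y_{\mathcal B\setminus i,k})=H(S_{\mathcal B}\mid Y_{\mathcal B,k},w_i)\le H(S_{\mathcal B}\mid Y_{\mathcal B,k}).$$

By (20), $I_k:=I(w_i;U_k)\ge(R-\Gamma_k-\varepsilon)_+\nu-o(n)$.

The models in $\mathcal B$ are independent given $Y_{\mathcal B,k}$. Therefore $\sum_iI(w_i;S_{\mathcal B}\mid Y_{\mathcal B,k})\le R\nu\le r\nu$. The $i$-th term equals $I(w_i;U_k\mid Y_{i,k})$, so we can fix $i$ with

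$$\sum_{k=1}^hI(w_i;U_k\mid Y_{i,k})\le hr\nu/s.\tag{21}$$

Let $\psi_k(\theta)=I(w_i;Y_i(\theta)\mid U_k)$. This is the mean conditional entropy of a random subset of the client's packets. It is concave in $\theta$ by submodularity of entropy, and $0\le\psi_k(\theta)\le\theta\nu$. Hence $\psi_k(\theta)/\theta$ is nonincreasing. The Markov chain $U_k-w_i-Y_{i,k}$ gives

$$I_k-I_{k-1}\le\psi_{k-1}(\theta_k)-\psi_k(\theta_k)+I(w_i;U_k\mid Y_{i,k}).$$

Divide by $\theta_k$ and sum over $k$. The $\psi$ terms total at most $\psi_0(\theta_1)/\theta_1\le\nu$. Summation by parts, (21) and $n\to\infty$ now give

$$\sum_{k=1}^h(R-\Gamma_k-\varepsilon)_+\Big(\frac1{\theta_k}-\frac1{\theta_{k+1}}\Big)\le1+\frac{hr}{s\theta_1}.$$

Let $N_0\to\infty$ with $K=o(N_0)$, then $s\to\infty$, and then $\lambda\downarrow1$. It follows that $\limsup C_{\rm bb}$ satisfies (19) for every type. ∎

### D. Proof of Proposition 1

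For $R<\min\{p,r\}$, the clients use a linear erasure code. One relay decodes all models and sends their sum.

For the second claim, all clients apply the same linear code of rate $1/2$. Choose it to be reliable for erasure probability $1/e$. Each of the $2Rn$ coded packets is repeated $L=\lfloor1/(2R)\rfloor$ times. Since $Lp\le1/2$, a relay receives a given coded packet with probability

$$q=1-(1-p)^L\ge Lp/2\ge p/(8R)\ge1/m.$$

Put $g=\lfloor\ln m/\ln(8R/p)\rfloor\ge1$, so that $q^g\ge1/m$. Divide the clients into $\lceil N/g\rceil$ groups of size at most $g$. Assign $\lceil q^{-g'}\rceil\le m$ relays to each group of size $g'$.

An assigned relay forwards the group's sum of the $l$-th coded packets if it has received that packet from every member. The expected number of forwarding relays lies in $[1,2]$. Each coded packet of the group's sum therefore arrives with probability at least $1-1/e$, independently over $l$. The destination decodes every group sum and adds them.

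A relay can describe which packets it forwards using asymptotically at most $q^{g'}\log_2(em)$ bits per coded packet, since this bounds the binary entropy of $q^{g'}$. By the law of large numbers, fixed budgets suffice whenever

$$r>4R\lceil N/g\rceil\big(1+\log_2(em)/K\big).$$

This follows from (7). In the one-way model the descriptions are unnecessary and the protocol is linear. ∎

### E. Proof of (12)

Let $a_j$ be all indicators at relay $j$. Let $Y_{ij}$ be its observation of client $i$, including the erasure positions, and put $Y_j=(Y_{ij})_i$. Its message $M_j$ has length $b_j$ nats, where $\sum_jb_j\le r\nu$. Write $\tilde M_j=(a_j,M_j)$.

Put $z=((\lambda-1)N/m^2)^{1/3}$. Since $R\le r$, we may assume $z\ge1$.

*1) Removing the part that one relay can learn.* Generate a finite-valued $G_i$ from $w_i$ so as to maximize $\lambda I(G_i;Y_{ij})-I(G_i;w_i)$. This is a concave-envelope problem for a continuous function on a simplex, so the maximum is attained. Generate the $G_i$ independently over clients.

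Comparison with a constant variable gives $I(G_i;w_i)\le\lambda p\nu$. Comparison with $(G_i,U)$ gives

$$\lambda I(U;Y_{ij}\mid G_i)\le I(U;w_i\mid G_i)$$

whenever $(w_i,G_i,U)$ is independent of the erasures in $Y_{ij}$.

Let $(w,G,W)$ be independent of $a_j$, and take $U=(W,Y_{-i,j},G_{-i})$. The chain rule yields

$$(\lambda-1)I(W;Y_{ij}\mid Y_{-i,j},G)\le I(W;w_i\mid Y_j,G).$$

The models are independent given $(Y_j,G)$. Summing over $i$ therefore gives

$$\sum_iI(W;Y_{ij}\mid Y_{-i,j},G)\le\frac{I(W;w\mid G)}{\lambda-1}.\tag{22}$$

*2) Replacing messages by samples.* Put $W_j=(S,\tilde M_{>j})$ and $Z_0=G$. Given $(Y_j,Z_{j-1})$, draw independent samples $W_j^{(1)},W_j^{(2)},\dots$ from the conditional law of $W_j$, using fresh randomness. Define

$$Z_j=(Z_{j-1},a_j,W_j^{(1)},\dots,W_j^{(l_j)}).$$

By the chain rule, the successive samples carry at most $b_j$ nats about $M_j$ in total. Also, $W_j$ is exchangeable with the next sample. We can thus choose an integer $l_j\in[0,z]$ with $I(M_j;W_j\mid Z_j)\le b_j/z$. It follows that

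$$H(S\mid Z_j,\tilde M_{>j})\le H(S\mid Z_{j-1},\tilde M_{\ge j})+b_j/z.$$

Telescoping and Fano's inequality give $H(S\mid Z_m)\le r\nu/z+o(n)$. For every $i$, therefore,

$$(R-\lambda p-r/z)\nu-o(n)\le\sum_jI(w_i;Z_j\mid w_{-i},Z_{j-1}).\tag{23}$$

*3) Bounding the information in the samples.* The pair $(w,Z_{j-1})$ is independent of $a_{\ge j}$. The variable $W_j$ consists of $a_{>j}$ and a part of entropy at most $(R+r)\nu\le2r\nu$. Hence $W_j$, and each of its samples, adds at most $2r\nu$ nats about $w$. Thus

$$I(W_j,Z_{j-1};w\mid G)\le((m-1)z+1)\,2r\nu\le2mzr\nu.\tag{24}$$

Given $(Y_j,Z_{j-1})$, the samples are independent and have the law of $W_j$. Moreover, $Y_{-i,j}$ is a function of $(w_{-i},a_j)$. Consequently,

$$\begin{aligned}I(w_i;Z_j\mid w_{-i},Z_{j-1})&\le l_j\big[H(W_j\mid Y_{-i,j},Z_{j-1})-H(W_j\mid Y_j,Z_{j-1})\big]\\&\le z\,I(W_j,Z_{j-1};Y_{ij}\mid Y_{-i,j},G).\end{aligned}$$

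Apply (22) with $W=(W_j,Z_{j-1})$, use (24), and average (23) over $i$. This gives

$$R-\lambda p\le\frac rz+\frac{2m^2z^2r}{(\lambda-1)N}=\frac{3r}z.\qquad∎$$

### F. Proof of (13)

Let $V_i$ be the space of linear functionals of $w_i$, of dimension $k=Rn\kappa$. Put $V=\bigoplus_iV_i$, with projections $\mathrm{pr}_i$. Call a subspace *split* if it has the form $\bigoplus_iP_i$ with $P_i\subseteq V_i$.

The functionals received by a relay span a split subspace $A=\bigoplus_iA_i$. Its components are independent, and $\mathbb E\dim A\le Npn\kappa$. Put $g=\ln(em)/\ln\lambda$, and note that $\lambda\ge1+1/g$.

*1) A closure operation.* For a subspace $W\subseteq V$ and a split $P$, define

$$\Psi_W(P)=g\dim(W\cap P)+\lambda\,\mathbb E\dim(A\cap P)-\dim P.$$

This function is supermodular on the lattice of split subspaces. It therefore has a largest maximizer $P(W)$.

If $W\subseteq W'$, then $\Psi_{W'}-\Psi_W$ is nondecreasing in $P$. With $P=P(W)$ and $P'=P(W')$, we get

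$$\Psi_{W'}(P+P')-\Psi_{W'}(P')\ge\Psi_{W'}(P)-\Psi_{W'}(P\cap P')\ge\Psi_W(P)-\Psi_W(P\cap P')\ge0.$$

Hence $P(W)\subseteq P(W')$. Comparison with the zero subspace also gives

$$\dim P(W)\le g\dim W+\lambda Npn\kappa.\tag{25}$$

*2) Intersection with a fresh observation.* For fixed $W$ and $P=P(W)$, we claim that

$$\mathbb E\sum_i\dim\frac{\mathrm{pr}_i(W\cap A)+P_i}{P_i}\le\frac gm\dim W.\tag{26}$$

Replace $V$, $W$ and $A$ by their images modulo $P$. The image of $W\cap A$ lies in the intersection of the images, so it suffices to bound $\mathbb E\sum_i\dim\mathrm{pr}_i(W\cap A)$ in the quotient. There, optimality of $P$ and the modular law give

$$g\dim(W\cap L)+\lambda\,\mathbb E\dim(A\cap L)\le\dim L\quad\text{for every split }L.\tag{27}$$

We use one identity repeatedly. Let $B$ be split with $B_i=0$, let $C\subseteq V_i$, and put $L=\mathrm{pr}_i(W\cap(B\oplus V_i))$. Then $\mathrm{pr}_i(W\cap(B\oplus C))=L\cap C$, so

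$$\dim(W\cap(B\oplus C))=\dim(W\cap B)+\dim(L\cap C).\tag{28}$$

Let $T$ contain each client independently with probability $u$. Put $V_T=\bigoplus_{i\in T}V_i$ and $J(u)=\mathbb E\dim(W\cap V_T)$. Differentiating and using (28) and (27),

$$uJ'(u)=\mathbb E\sum_{i\in T}\dim\mathrm{pr}_i(W\cap V_T)\ge gJ(u).$$

Hence $J(u)\le u^g\dim W$.

Set $u=(1+1/g)/\lambda\le1$ and $\eta=1/(g(\lambda-1))\le1$. Form $A^+$ by replacing each $A_i$ with $V_i$ independently with probability $\eta$. By (27), $\mathbb E\dim(A_i^+\cap L)\le u\dim L$ for every $L\subseteq V_i$. Replace the components of $A^+$ one at a time by those of $V_T$. By (28),

$$\mathbb E\dim(W\cap A^+)\le J(u)\le e\lambda^{-g}\dim W=\frac{\dim W}m.\tag{29}$$

Now put $L_i=\mathrm{pr}_i(W\cap(A_{-i}\oplus V_i))$. This space is independent of $A_i$, and $L_i\cap A_i=\mathrm{pr}_i(W\cap A)$. The image of $W\cap A^+$ in $\bigoplus_iV_i/A_i$ contains $(L_i+A_i)/A_i$ for every replaced component $i$. Using (27) again,

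$$\mathbb E\dim(W\cap A^+)\ge\eta\sum_i\mathbb E\big[\dim L_i-\dim(L_i\cap A_i)\big]\ge\frac1g\,\mathbb E\sum_i\dim\mathrm{pr}_i(W\cap A).$$

Together with (29), this proves (26).

*3) Decoding the sum.* Let $A^{(j)}$ be the space received by relay $j$, and let $U_j\subseteq A^{(j)}$ be the space that it sends. Put $U=\sum_jU_j$, so that $\dim U\le d:=rn\kappa$. Let $\Sigma$ be the space of functionals of $S$. If $\Sigma\not\subseteq U$, the conditional error probability is at least $1/2$. Hence $\Pr(\Sigma\subseteq U)\to1$.

The space $W_j=\Sigma+\sum_{l\ne j}U_l$ is independent of $A^{(j)}$. Suppose that $\Sigma\subseteq U$. Then $W_j\subseteq U$, so $\dim W_j\le d$ and $P(W_j)\subseteq P(U)$. Whenever an element of $\Sigma$ is written as $\sum_ju_j$ with $u_j\in U_j$, we have $u_j\in W_j\cap A^{(j)}$. Thus

$$V_i=\mathrm{pr}_i\Sigma\subseteq\sum_j\mathrm{pr}_i(W_j\cap A^{(j)})\quad\text{for every }i.$$

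Take dimensions modulo $P(U)$ and sum over $i$. Apply (25) to $U$, and apply (26) conditionally on each $W_j$ of dimension at most $d$. This gives

$$\Pr(\Sigma\subseteq U)\,\big(Nk-gd-\lambda Npn\kappa\big)\le gd.$$

Dividing by $Nn\kappa$ and letting $n\to\infty$ yields $R\le\lambda p+2gr/N$. ∎
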